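# On the Random Coding Capacity of Mismatched Oblivious Relaying: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dikshtein, Weinberger and Shamai found the random coding capacity of a discrete memoryless channel followed by an oblivious, rate-limited relay and a decoder with a fixed metric. It is the LM rate, maximized under an information bottleneck constraint. We give a short, self-contained proof for finite alphabets and any nonnegative metric. Both directions follow from the same two lemmas, and use no typical sets, Markov lemma or type covering lemma. As in the original proof, achievability uses constant-composition codewords, and an example shows that i.i.d. codewords do not always suffice. Ensemble tightness holds for every oblivious relay, whenever the codewords are drawn independently from a permutation-invariant law.

## I. Introduction

This paper concerns the oblivious relay channel [1]. A relay that does not know the transmitter's codebook receives a noisy copy of the codeword and describes it to the receiver with $B$ bits per symbol. With an unrestricted decoder, the capacity is given by the information bottleneck problem [2]. Dikshtein, Weinberger and Shamai [3] studied a decoder that must use a prescribed metric. Their main theorem [3, Thm. 1] replaces the mutual information in the bottleneck objective by the LM rate of Hui [4] and of Csiszár and Körner [5].

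The proof in [3] combines joint typicality encoding and the Markov lemma [6, Lemma 12.1] with the point-to-point analysis of the LM rate [4], [5], [7]. We follow a single joint type at each blocklength instead. If an event does not have exponentially small probability, then some joint type carries it, and a direct count shows that these types approach the feasible set of the bottleneck problem. Applied to a decoding error, this gives achievability. Applied to correct decoding, it gives ensemble tightness.

Sec. II states the theorem, compares the proof with earlier ones, and gives an example on the role of the codeword ensemble. Sec. III concludes. The complete proof is in Apps. A–D. The only information-theoretic results it quotes are the standard estimates for the number and size of type classes.

*Related Work:* Ensemble tightness of the point-to-point LM rate is due to Merhav, Kaplan, Lapidoth and Shamai [7], and its continuity to Csiszár and Narayan [8]. Both are treated in the monograph [9]. Our handling of the competing codewords is the classical one of [4], [5], [7].

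Wu and Joudeh [10, Cor. 2] recovered the achievability part of [3] from an error exponent. The count in our Lemma 2 is also theirs: they used it for a memoryless source in the converse for remote lossy source coding [11, Sec. IV]. Here it serves both directions. Integer matrices with zero row and column sums, used in Lemma 3, are familiar as moves between contingency tables [12].

Nonasymptotic bounds for oblivious relaying appear in [13], relaying by channel simulation is discussed in [14], and an algorithm for evaluating the formula of [3] is given in [15].

## II. Information Bottleneck Channel with Mismatched Decoder

### A. Discrete Memoryless Channels

Fix finite alphabets $\mathcal X,\mathcal Y,\mathcal Z$, a memoryless channel $W(y|x)$, a metric $V(z|x)\ge 0$ and a link rate $B\ge0$. A random code of length $n$ and rate $R\ge 0$ has three parts.

- **Transmitter.** There are $M=\lceil 2^{nR}\rceil$ codewords, drawn independently from a law $\pi_n$ on $\mathcal X^n$ that is invariant under permutations of the coordinates. The message is uniform.
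- **Relay.** The relay has a codebook of $L=\lfloor 2^{nB}\rfloor$ words in $\mathcal Z^n$ and a map that assigns one of them to each $\mathbf y\in\mathcal Y^n$. Both may be random. The relay is *oblivious*: its codebook and map are independent of the codewords, the message and the channel noise.
- **Decoder.** Given the relay's word $\mathbf z$, the decoder selects the codeword $\mathbf x$ with the largest score $\prod_i V(z_i|x_i)$. As in [3], a tie counts as an error.

**Definition 1.** A rate is *achievable* if some sequence of random codes of that rate has average error probability $P_e^{(n)}\to0$. The *random coding capacity* $C_V(B)$ is the supremum of the achievable rates.

For a pmf $Q$ on $\mathcal X\times\mathcal Z$, let $I(Q)$ be its mutual information and let $v(Q)=\sum_{x,z}Q(x,z)\log V(z|x)$. The LM rate of a pmf $P$ on $\mathcal X\times\mathcal Z$ is

$$
J_V(P)=\min_{Q\in\mathcal F(P)}I(Q),\qquad
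\mathcal F(P)=\{Q:\ Q_X=P_X,\ Q_Z=P_Z,\ v(Q)\ge v(P)\}. \tag{1}
$$

The minimum exists because $\mathcal F(P)$ is compact and contains $P$. The feasible set of the bottleneck problem is the compact set

$$
\mathcal K=\{P_{XYZ}=P_X\,W\,P_{Z|Y}:\ I(Y;Z)\le B\}, \tag{2}
$$

where both $P_X$ and $P_{Z|Y}$ vary.

**Theorem 1** (cf. [3, Thm. 1]). *In the model above,*

$$
C_V(B)=C^*:=\max_{P\in\mathcal K}J_V(P_{XZ}). \tag{3}
$$

*More precisely:*

1. *If $0\le R<C^*$, then $P_e^{(n)}$ is exponentially small for suitable constant-composition codewords and a relay whose codebook is i.i.d.*
2. *If $R>C^*$, then $1-P_e^{(n)}$ is exponentially small for every sequence of permutation-invariant laws $\pi_n$ and oblivious relays.*

*Proof:* App. B shows that the maximum is attained. Part 1 is proved in App. C and part 2 in App. D. Rate $0$ is always achievable, so (3) follows. ∎

**Remark 1.** In [3], the definition of the capacity and the converse use i.i.d. codewords, while the direct part uses constant-composition codewords. Both laws are permutation invariant, so Theorem 1 covers each direction for the ensemble in which [3] argues it. If only i.i.d. codewords were admitted, (3) would be false in general; see Sec. II-C.

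### B. Comparison with Earlier Proofs

The simplification comes from four changes.

- **One count handles the relay.** The proof in [3] checks that the relay's output is nearly uniform on a conditional typical set, and invokes the Markov lemma in each direction. Its converse takes the relay to follow a test channel. Lemma 2 yields the channel law, the Markov chain and the constraint $I(Y;Z)\le B$ at once, for any relay.
- **There are no atypical events to bound.** Working with one type at each blocklength removes the typical sets, nested tolerances and threshold sets of [3].
- **One shift replaces rounding and continuity.** Tightness needs a competing *type* that meets the constraints in (1) exactly. The point-to-point proof in [9, Sec. 2.6.6] first passes between types and pmfs, and then invokes the continuity of the LM rate. Lemma 3(b) does both by adding a multiple of one fixed integer matrix to the observed counts.
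- **No error exponent is computed.** The achievability proof in [10] obtains an explicit exponent through type covering, binning and an analysis of intersections of conditional type classes. The rate alone needs none of these.

### C. Example: A Binary Channel

Let all alphabets be $\{0,1\}$, let $W$ be noiseless, and take $B=1$ and $V(z|x)=2^{xz}$. Then $v(Q)=Q(1,1)$. For uniform $X$ and $Z=Y$, the set $\mathcal F(P_{XZ})$ contains only $P_{XZ}$. Hence $C^*=1$.

Now let the codewords be i.i.d. Bernoulli($\beta$), with $0<\beta<1$. (For $\beta\in\{0,1\}$ all codewords coincide.) Whatever the relay sends, a competitor with a one wherever the transmitted word has a one scores at least as high as that word. Each competitor has this property with probability $\beta^w$, where $w$ is the weight of the transmitted word, and $w/n\to\beta$ in probability. Thus $P_e^{(n)}\to1$ whenever $R>\beta\log(1/\beta)$.

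Since $\beta\log(1/\beta)\le(\log e)/e<0.54$, i.i.d. codewords do not attain $C^*$. This gap between the two ensembles is well known without a relay [9].

## III. Summary and Outlook

We derived the random coding capacity of [3] from two elementary lemmas. The first locates the joint types that an oblivious relay can produce. The second transfers the minimization in (1) between those types and their limit. The argument also gives an exponential strong converse for all oblivious relays and permutation-invariant ensembles.

The converse relies on the independence of the codewords, so it does not bound the rates of structured codebooks. It would be interesting to find a similarly short treatment of superposition ensembles or of several relays.

## References

[1] A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, vol. 54, pp. 3008–3023, 2008.

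[2] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. 37th Allerton Conf.*, pp. 368–377, 1999.

[3] M. Dikshtein, N. Weinberger, and S. Shamai, "On mismatched oblivious relaying," in *Proc. IEEE ISIT*, pp. 1687–1692, 2023. arXiv:2305.00930.

[4] J. Y. N. Hui, *Fundamental Issues of Multiple Accessing*. PhD thesis, MIT, 1983.

[5] I. Csiszár and J. Körner, "Graph decomposition: A new key to coding theorems," *IEEE Trans. Inf. Theory*, vol. 27, pp. 5–12, 1981.

[6] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[7] N. Merhav, G. Kaplan, A. Lapidoth, and S. Shamai, "On information rates for mismatched decoders," *IEEE Trans. Inf. Theory*, vol. 40, pp. 1953–1967, 1994.

[8] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, vol. 41, pp. 35–43, 1995.

[9] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez, "Information-theoretic foundations of mismatched decoding," *Found. Trends Commun. Inf. Theory*, vol. 17, no. 2–3, 2020. arXiv:2003.11694.

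[10] H. Wu and H. Joudeh, "Error exponents for oblivious relaying and connections to source coding with a helper," arXiv:2505.00567, 2025.

[11] H. Wu and H. Joudeh, "Strong converse exponent for remote lossy source coding," arXiv:2501.14620, 2025.

[12] P. Diaconis and B. Sturmfels, "Algebraic algorithms for sampling from conditional distributions," *Ann. Statist.*, vol. 26, pp. 363–397, 1998.

[13] Y. Liu, S. Heidari Advary, and C. T. Li, "Nonasymptotic oblivious relaying and variable-length noisy lossy source coding," arXiv:2501.13582, 2025.

[14] J. Zhao and C. T. Li, "Rejection-sampled linear codes for lossy compression and channel simulation," arXiv:2506.09239, 2025.

[15] X. Li, L. Chen, S. Wu, H. Wu, H. Wu, and W. Zhang, "Alternating maximization algorithm for mismatch capacity with oblivious relaying," arXiv:2409.19674, 2024.

[16] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

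## Appendix A: Notation Conventions

Logarithms are binary, with $\log0=-\infty$ and $0\log0=0$. We write $[t]^+=\max\{t,0\}$. A sequence is *exponentially small* if it is at most $2^{-cn}$ for some $c>0$ and all large $n$.

By symmetry, we assume that the first message is sent. We write $\mathbf X,\mathbf Y,\mathbf Z$ for its codeword, the channel output and the relay's word, and $\hat P$ for their joint type. The other $M-1$ codewords are the *competitors*. Since the relay is oblivious, they are independent of $(\mathbf X,\mathbf Y,\mathbf Z)$. A codeword that has joint type $Q$ with $\mathbf Z$ scores $2^{nv(Q)}$.

An *$n$-type* is a pmf whose entries are multiples of $1/n$. On a fixed alphabet there are polynomially many. If $Q$ is an $n$-type on $\mathcal U\times\mathcal U'$ and $\mathbf u'$ has type $Q_{U'}$, then [16, Ch. 2]

$$
\#\{\mathbf u:\ (\mathbf u,\mathbf u')\text{ has type }Q\}=2^{nH_Q(U|U')+O(\log n)}, \tag{4}
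$$

uniformly in $Q$. Taking $|\mathcal U'|=1$ gives the unconditional form.

Suppose $Q$ is an $n$-type on $\mathcal X\times\mathcal Z$, and $\pi_n$ gives total mass $\alpha$ to the words of type $Q_X$. By permutation invariance, each such word has probability $\alpha2^{-nH_Q(X)+o(n)}$. So for any $\mathbf z$ of type $Q_Z$,

$$
\Pr[\text{a given competitor has joint type }Q\text{ with }\mathbf z]=\alpha\,2^{-nI(Q)+o(n)}. \tag{5}
$$

## Appendix B: Two Lemmas

**Lemma 2** (dominant type). *Fix a sequence of random codes as in Sec. II-A, and events $A_n$ whose probability is not exponentially small. Then along some subsequence there are $n$-types $T_n$, converging to a point of $\mathcal K$, such that*

$$
\Pr[A_n,\ \hat P=T_n]=2^{-o(n)}. \tag{6}
$$

*Proof:* We count as in [11]. Condition on the relay, so that $\mathbf Z=f(\mathbf Y)$ for a map $f$ with at most $2^{nB}$ values. Fix an $n$-type $T$, evaluate all entropies under $T$, and put $D=D(T_{Y|X}\|W\,|\,T_X)$. Consider the pairs $(\mathbf x,\mathbf y)$ for which $(\mathbf x,\mathbf y,f(\mathbf y))$ has type $T$. By (4), up to factors $2^{o(n)}$:

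- there are at most $\min\{2^{nH(Y)},\,2^{nB}2^{nH(Y|Z)}\}$ choices of $\mathbf y$;
- each leaves at most $2^{nH(X|Y,Z)}$ choices of $\mathbf x$;
- each pair has probability $\pi_n(\mathbf x)W^n(\mathbf y|\mathbf x)\le2^{-n[H(X)+H(Y|X)+D]}$.

Multiplying, and averaging over the relay, gives $\Pr[\hat P=T]\le2^{-nE(T)+o(n)}$, where

$$
E(T)=D+I(X;Z|Y)+[I(Y;Z)-B]^+ .
$$

The function $E$ is nonnegative and lower semicontinuous, and it vanishes exactly on $\mathcal K$.

There are only polynomially many types, so (6) holds for some $T_n$ along a subsequence. By compactness we may assume that $T_n$ converges. The bound above forces $E(T_n)\to0$, so the limit lies in $\mathcal K$. ∎

**Lemma 3** (passing to the limit). *Let $P_n\to P$ be pmfs on $\mathcal X\times\mathcal Z$, where $n$ runs through an infinite set of positive integers.*

*(a) If $v(P_n)>-\infty$ for all $n$, then $\liminf J_V(P_n)\ge J_V(P)$.*

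*(b) For every $\epsilon>0$ and all large $n$, there is $Q_n\in\mathcal F(P_n)$ with $I(Q_n)<J_V(P)+\epsilon$, which is an $n$-type whenever $P_n$ is.*

*Proof:* (a) Take a subsequence that attains the lower limit and along which the minimizers $Q_n\in\mathcal F(P_n)$ converge to some $Q$. Both $P_n$ and $Q_n$ vanish wherever $V$ does, and $v$ is continuous on the closed set of such pmfs. Hence $Q\in\mathcal F(P)$, and $J_V(P)\le I(Q)=\lim I(Q_n)$.

(b) If $v(P)=-\infty$, then $v(P_n)=-\infty$ for large $n$. The metric constraints are then void, and we may replace $V$ by the constant $1$. So assume $v(P)>-\infty$.

Let $Q$ attain $J_V(P)$, and let $S$ be the union of the supports of $P$ and $Q$. Let $\mathcal L$ be the space of real matrices that are supported on $S$ and have zero row and column sums. Rational matrices are dense in $\mathcal L$, since its defining equations have integer coefficients. Also $V>0$ on $S$, so $v$ is a linear functional on $\mathcal L$. Consider the open subset

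$$
\mathcal O=\{\Delta\in\mathcal L:\ P+\Delta>0\text{ on }S,\ \ I(P+\Delta)<J_V(P)+\epsilon\}.
$$

For $t<1$ close to $1$, it contains the point $t(Q-P)$, at which $v\ge0$. So either $v$ vanishes on $\mathcal L$, or $\mathcal O$ meets the open half-space $\{v>0\}$. In both cases $\mathcal O$ contains a rational $\Delta$ with $v(\Delta)\ge0$.

Choose an integer $k\ge1$ such that $k\Delta$ is an integer matrix, and put

$$
Q_n=P_n+\frac{\lfloor n/k\rfloor}{n}\,k\Delta .
$$

Then $Q_n\to P+\Delta$, which is positive on $S$, and $Q_n=P_n$ off $S$. So for large $n$, $Q_n$ is a pmf with $I(Q_n)<J_V(P)+\epsilon$. It has the marginals of $P_n$, it satisfies $v(Q_n)\ge v(P_n)$, and $nQ_n-nP_n$ is an integer matrix. ∎

By (b), $J_V$ is upper semicontinuous, so the maximum in (3) is attained.

## Appendix C: Proof of Achievability for Theorem 1

*a) Choice of distribution:* Pick $P=P_XWP_{Z|Y}\in\mathcal K$ with $J_V(P_{XZ})>R\ge0$. Then $P_X\times P_Z\notin\mathcal F(P_{XZ})$. It follows that $v(P_{XZ})>-\infty$ and that $X$ and $Z$ are dependent.

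We may assume $I_P(Y;Z)<B$. To see this, take two letters in the support of $P_X$ that induce different laws of $Z$, and move a small mass $t$ from one to the other, keeping $P_{Z|Y}$ fixed. Then $H(Z)$ is strictly concave in $t$ and $H(Z|Y)$ is affine. So $I(Y;Z)$ is strictly smaller at one of $\pm t$ than at $0$. The support of $P$ does not change, so by Lemma 3(a) we still have $J_V(P_{XZ})>R$ when $|t|$ is small.

*b) Codebooks and relay:* Let $\pi_n$ be uniform on the words of a single type, which is supported within the support of $P_X$ and tends to $P_X$. Draw the relay's codebook i.i.d. from $P_Z$.

To each $n$-type $T_Y$ on $\mathcal Y$, assign a *target* $n$-type on $\mathcal Y\times\mathcal Z$. Its counts are the numbers $nT_Y(y)P_{Z|Y}(z|y)$, each rounded up or down so that the sum over $z$ is preserved for every $y$. On receiving $\mathbf y$, the relay sends the first word whose joint type with $\mathbf y$ is the target for the type of $\mathbf y$. If there is no such word, the relay *fails* and sends its first word.

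*c) Analysis at the relay:* Suppose that $P_e^{(n)}$ is not exponentially small. Apply Lemma 2 to the error event, obtaining $T_n\to P'\in\mathcal K$. Since $T_n$ has positive probability, its $X$-marginal is the codeword type, and $T_{n,XY}$ is supported within the support of $P_{XY}$. In particular $P'_X=P_X$, so $P'_{XY}=P_{XY}$.

Let $G_n$ be the target for $T_{n,Y}$. It tends to $P_{YZ}$ and is supported within the support of $P_{YZ}$. Given $\mathbf y$ of type $T_{n,Y}$, by (4) each relay word meets the target with probability

$$
q_n=2^{nH_{G_n}(Z|Y)+o(n)}\prod_zP_Z(z)^{nG_{n,Z}(z)}=2^{-nI_P(Y;Z)+o(n)}.
$$

Hence $\Pr[\text{failure},\ \hat P=T_n]\le e^{-Lq_n}$, which is exponentially small because $I_P(Y;Z)<B$. By (6), for large $n$ the type $T_n$ also occurs without failure, which means that $T_{n,YZ}=G_n$.

Thus $P'_{YZ}=P_{YZ}$. Since $P$ and $P'$ are both Markov chains $X-Y-Z$, we get $P'=P$. Moreover, $T_n$ is supported within the support of $P$, so $v(T_{n,XZ})>-\infty$.

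*d) Analysis at the decoder:* All codewords have the same type. So when $\hat P=T_n$, an error requires a competitor whose joint type with $\mathbf Z$ lies in $\mathcal F(T_{n,XZ})$. By (5) and a union bound over competitors and types,

$$
\Pr[\text{error},\ \hat P=T_n]\le2^{n[R-J_V(T_{n,XZ})]+o(n)}.
$$

Lemma 3(a) gives $\liminf J_V(T_{n,XZ})\ge J_V(P_{XZ})>R$. The right side is therefore exponentially small, contradicting (6). ∎

## Appendix D: Proof of Ensemble Tightness for Theorem 1

Choose $\epsilon>0$ with $R>C^*+\epsilon$, and suppose that $1-P_e^{(n)}$ is not exponentially small. Apply Lemma 2 to the event of correct decoding, obtaining $T_n\to P\in\mathcal K$. For large $n$, Lemma 3(b) gives $n$-types $Q_n\in\mathcal F(T_{n,XZ})$ with

$$
I(Q_n)<J_V(P_{XZ})+\epsilon\le C^*+\epsilon .
$$

By (6), $\pi_n$ gives mass $2^{-o(n)}$ to the words of type $T_{n,X}=Q_{n,X}$. Condition on any value of $(\mathbf X,\mathbf Y,\mathbf Z)$ of type $T_n$. By (5), each competitor independently has joint type $Q_n$ with $\mathbf Z$ with probability

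$$
p_n\ge2^{-n(C^*+\epsilon)-o(n)}.
$$

Any such competitor scores at least as high as $\mathbf X$ and causes an error. Therefore

$$
\Pr[\text{correct},\ \hat P=T_n]\le(1-p_n)^{M-1}\le\frac1{Mp_n}\le2^{-n(R-C^*-\epsilon)+o(n)},
$$

where the middle step holds because $Mp_n(1-p_n)^{M-1}$ is a binomial probability. This contradicts (6). ∎
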